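# PEEL: Provably Exact Elimination for Learning mixed copula networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copula networks that mix several local families are expressive models of real-valued data. Beyond trees, their structure is learned by heuristic search, with no guarantee that the data determine it. In this work we prove that they do. A node with several parents may use any Archimedean or elliptical family that exists in every dimension, except the Gaussian. A node with one parent may use any positive copula density. Families, parameters and marginals are all unknown, and faithfulness is not assumed. We show that the joint density always determines the Markov equivalence class, and we characterize exactly which edges can be reversed. Barring an explicit coincidence, every edge at or below a node with two or more parents is oriented. The structure is found by a greedy elimination that never backtracks. For bounded-degree networks on $N$ variables with conditionals in a compact class, multinomial signatures of ranks give exact recovery in polynomial time from $O(\log N)$ samples. The Gaussian exception is necessary.

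## 1 INTRODUCTION

Bayesian networks describe a multivariate density through a graph and a collection of local conditional densities. In real-valued domains, copula networks [Elidan, 2010] build each conditional from a copula and arbitrary univariate marginals. Tenzer and Elidan [2014] showed empirically that it pays to let the copula family vary from node to node. Their HELM method makes this affordable by comparing coarse multinomial signatures of the data with precomputed ones.

The guarantees of HELM concern the choice of a family for two variables. The larger goal, learning a general mixed network, is handled by local search. This leaves two basic questions open. Does the distribution determine the network when the families and the marginals are unknown? If so, can the network be found efficiently? There is reason for pessimism on both counts. Unknown marginals erase the asymmetries on which linear methods of orientation rely. A single edge can always be reversed. And finding a sparse network for a general distribution is NP-hard [Chickering et al., 2004].

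In this work we answer both questions positively, for two nonparametric classes that contain the standard copulas: all Archimedean families and all elliptical families that exist in every dimension. These include the Clayton, Gumbel, Frank, Joe, Ali-Mikhail-Haq, Student t and Laplace copulas. Exactly one dependent family must be excluded at nodes with several parents, namely the Gaussian.

Intuitively, a non-Gaussian copula ties all of its arguments together, so that the interaction between any two of them carries information about the rest. Our building block makes this precise. The interaction between a *single pair* of variables determines the copula and *all* of the marginals, up to one scalar. As a result, a node that has children can look like a node without children only if its outgoing edges really can be reversed.

With this building block in hand, global learning becomes simple: find any node that looks childless, remove it, and repeat. We call this procedure PEEL. Its analysis gives a complete description of the networks that share a density (Theorem 5.4). Appealingly, a mix of families helps here, since it orients edges that conditional independence leaves undetermined. Finally, we show that the procedure can be run on signatures of a fixed resolution, and that errors do not accumulate as nodes are removed (Theorem 6.4).

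## 2 BACKGROUND

In this section we describe the local densities and the networks built from them. Without loss of generality, variables take values in $(0,1)$. Densities are positive almost everywhere, and identities between them hold almost everywhere.

We write $g\propto_v h$ if $g/h$ does not depend on $x_v$. For a function $\ell$, let $\Delta_v\ell=\ell(x_v',\cdot)-\ell(x_v,\cdot)$, and let $\Delta_{vc}=\Delta_v\Delta_c$ and $\Delta_{vcw}=\Delta_v\Delta_c\Delta_w$. We call $\Delta_{vc}\log g$ the *interaction* of $v$ and $c$ in $g$. It is unchanged by factors that omit either variable. The notation $\Delta_{vc}\ell\neq0$ means that this function does not vanish almost everywhere.

**Archimedean and Elliptical Copulas**

The two classes can be treated together. A *frailty density* on $m$ variables has the form

$$g(x)\propto L(Q(x))\prod_{j=1}^m|z_j'(x_j)|,\qquad L(s)=\int\lambda^{\kappa m}e^{-\lambda s}\,\pi(d\lambda),\tag{1}$$

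where $\pi$ is a probability law on $(0,\infty)$. There are two types.

- *Archimedean:* each $z_j$ is a decreasing bijection onto $(0,\infty)$, $Q=\sum_jz_j$, and $\kappa=1$.
- *Elliptical:* each $z_j$ is an increasing bijection onto $\mathbb R$, $Q=z^\top Az$ for a positive definite $A$ with unit diagonal, and $\kappa=1/2$.

The maps $z_j$ are locally absolutely continuous with nonzero derivative almost everywhere. They are otherwise arbitrary, and so are the marginals of $g$. A common rescaling of the $z_j$ can be absorbed into $\pi$.

Given the frailty $\lambda\sim\pi$, the $z_j$ are independent exponentials in the first case and jointly Gaussian in the second. The first type gives the Archimedean copula with generator $\psi(s)=\int e^{-\lambda s}\pi(d\lambda)$ [Marshall and Olkin, 1988], and these are all the generators that are valid in every dimension [Kimberling, 1974]. The second type gives all the elliptical density families that extend consistently to every dimension [Kano, 1994].

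We call $g$ *proper* if $\pi$ is not a point mass. This excludes precisely the independence copula and the Gaussian copula.

The margin $\bar g=\int g\,dx_c$ is again a frailty density with the same $\pi$, and with $Q$ replaced by $\bar Q=\inf_{x_c}Q$. The difference $Q-\bar Q$ is $z_c$ in the first type and $(\sum_jA_{cj}z_j)^2$ in the second. Hence

$$\Delta_{vc}Q=0\quad\Longrightarrow\quad Q-\bar Q\text{ does not depend on }x_v.\tag{2}$$

**Copula Networks**

A network on a directed acyclic graph (DAG) $\mathcal G$ has density $p=\prod_{i=1}^Nf_i(x_i\mid x_{\mathbf{Pa}_i})$. We write $\mathbf{Fa}_i=\mathbf{Pa}_i\cup\{i\}$. In a copula network, $f_i=g_i/\int g_i\,dx_i$, where $g_i$ is a density on $\mathbf{Fa}_i$ with a chosen copula.

**Definition 2.1.:** A positive function $h$ is *$v$-admissible with scope* $S\ni v$ if $h\propto_vg$ for a function $g$ of $x_S$ such that one of the following holds:

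1. $S=\{v\}$;
2. $S=\{v,w\}$ and $\Delta_{vw}\log g\ne0$;
3. $|S|\ge3$ and $g$ is a proper frailty density.

A network is *admissible* if each $f_i$ is $i$-admissible with scope $\mathbf{Fa}_i$.

Thus a node with one parent only needs to depend on that parent, and its copula may be Gaussian. The original construction uses the same marginal for a variable in every $g_i$ that contains it. We do not require this.

A *sink* is a node without children. The *blanket* of a node consists of its parents, its children and their other parents. The *root forest* consists of the nodes $i$ such that neither $i$ nor any ancestor of $i$ has more than one parent.

Two DAGs are Markov equivalent exactly when they share their skeleton and v-structures [Verma and Pearl, 1990]. An edge $v\to c$ is *covered* if $\mathbf{Pa}_c=\mathbf{Fa}_v$. Reversing a covered edge produces a Markov equivalent DAG [Chickering, 1995].

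## 3 RELATED WORKS

Relevant work falls into three groups. The first learns copula networks through fast proxies to the likelihood [Elidan, 2012, Tenzer and Elidan, 2013, 2014]. These methods do not guarantee recovery of a general graph. We borrow the idea of precomputed multinomial signatures from the last of them.

The second group uses conditional independence tests. It includes versions of the PC algorithm for Gaussian copulas [Harris and Drton, 2013] and for pair-copula networks [Bauer and Czado, 2016]. The closest to our procedure is the recursive elimination method of Mokhtarian et al. [2021]. All of these assume faithfulness, whose quantitative form is restrictive [Uhler et al., 2013], and they recover only the Markov equivalence class. For general distributions, finding a small network is NP-hard even when one is promised to exist [Bhattacharyya et al., 2024].

The third group identifies directions by restricting the conditionals. Examples are linear non-Gaussian models [Shimizu et al., 2006], post-nonlinear models [Zhang and Hyvärinen, 2009] and additive noise models [Peters et al., 2014]. Polynomial-time methods are known under conditions on variances [Ghoshal and Honorio, 2017] or entropies [Gao and Aragam, 2021]. Rolland et al. [2022] detect sinks of additive noise models through second derivatives of the log density. These models have an asymmetry that is already visible with two variables. In ours every two-variable network can be reversed, and no additive noise representation is assumed.

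Removing sinks one at a time is thus a known strategy, and describing equivalence by covered reversals follows Chickering [1995]. Interactions are the finite form of the dependence function of Holland and Wang [1987], and their role in comparing two conditionals goes back to Arnold and Press [1989]. Our exhaustive blanket search is in the spirit of Bresler et al. [2013]. To our knowledge, the rigidity theorem of Section 4 and its consequences for copula networks are new.

## 4 A RIGID BUILDING BLOCK

We start with a single proper frailty density. Let $\lambda_0\ge0$ be the infimum of the support of $\pi$, and define $\varphi(s)=\log L(s)+\lambda_0s$. Under the law proportional to $\lambda^{\kappa m}e^{-\lambda s}\pi(d\lambda)$, the variable $\lambda-\lambda_0$ has mean $-\varphi'(s)$ and variance $\varphi''(s)$. As $s\to\infty$, this law concentrates at $\lambda_0$. Hence $\varphi$ is smooth on $(0,\infty)$, and

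$$\varphi'<0<\varphi'',\qquad\lim_{s\to\infty}\varphi'(s)=0.\tag{3}$$

Up to terms that involve one variable each, $\log g$ equals

$$\ell=\varphi(Q)-\lambda_0Q.$$

### 4.1 INTERACTIONS DO NOT VANISH

**Lemma 4.1.:** *In a proper frailty density, $\Delta_{vc}\ell\ne0$ for any two variables, and $\Delta_{vcw}\ell\neq0$ for any three.*

**Proof:** By (3), $\varphi'''$ is not identically zero. This settles the Archimedean case, where the mixed derivatives with respect to $z$ are $\varphi''(Q)$ and $\varphi'''(Q)$.

In the elliptical case, the partial derivatives $Q_j=\partial Q/\partial z_j$ are linearly independent linear forms, and

$$\partial_{vc}\ell=\varphi''Q_vQ_c+2A_{vc}(\varphi'-\lambda_0),$$

$$\partial_{vcw}\ell=\varphi'''Q_vQ_cQ_w+2\varphi''\,(A_{vc}Q_w+A_{vw}Q_c+A_{cw}Q_v).$$

If the first vanished identically, a point with $Q_v=0\ne Q_c$ would give $A_{vc}=0$, and then $\varphi''\equiv0$. If the second did, a point with $Q_v=Q_c=0\neq Q_w$ would give $A_{vc}=0$. Likewise $A_{vw}=A_{cw}=0$, and then $\varphi'''\equiv0$. Both conclusions are false. ∎

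In particular, the scope of a $v$-admissible function $h$ is unique. It consists of $v$ and those $w$ for which $\Delta_{vw}\log h\neq0$.

### 4.2 ONE INTERACTION DETERMINES THE DENSITY

A *shift* of $g$ by $b\in\mathbb R$ is a frailty density with the same $z$ and $Q$, and with $L(s)$ replaced by a multiple of $e^{-bs}L(s)$. By uniqueness of Laplace transforms, this shift exists exactly when

$$\lambda+b>0\ \ \pi\text{-almost surely},\qquad\int\Big(\frac{\lambda}{\lambda+b}\Big)^{\kappa m}\pi(d\lambda)<\infty.\tag{4}$$

A shift preserves the interaction of $v$ and $c$ when $b\,\Delta_{vc}Q=0$. We now show that nothing else does. The difficulty is that the coordinates $z_j$ are unknown, so they must be recovered from the interaction itself.

**Theorem 4.2.:** *Let $g$ and $\tilde g$ be proper frailty densities on the same $m\geq3$ variables. Suppose that $\Delta_{vc}\log g=\Delta_{vc}\log\tilde g$ for one pair $v,c$. Then $\tilde g$ is a shift of $g$ by some $b$ with $b\,\Delta_{vc}Q=0$.*

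**Proof:** Tildes mark the quantities that belong to $\tilde g$. Fix the value $y$ of the other $m-2$ variables. We avoid the at most two values at which all their $z$-coordinates, or all their $\tilde z$-coordinates, vanish. Then $Q=t+s$, where $s>0$ depends only on $y$, and

$$t=\xi+\eta\quad\text{(Archimedean)},\qquad t=\xi^2+2a\xi\eta+\eta^2\quad\text{(elliptical)}.$$

Here $a=A_{vc}$. The coordinates $\xi,\eta$ are $z_v,z_c$, translated in the elliptical case by amounts that depend on $y$. By continuity, $\Delta_{vc}\ell=\Delta_{vc}\tilde\ell$ everywhere on this slice.

*Step 1: the types agree.* For $x_v\neq x_v'$, let

$$\omega=\limsup_{x_c\to0,\ x_c'\to1}|\Delta_{vc}\ell|.$$

This quantity is the same for $g$ and $\tilde g$. In the Archimedean case, (3) gives $\omega=|\varphi(\xi'+s)-\varphi(\xi+s)|$. This is positive, and it stays bounded as $\xi'\to0$.

In the elliptical case, put

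$$\mu(r)=\lambda_0-\varphi'(r^2),\qquad\sigma(r)=r\mu(r),\qquad\bar\sigma=\limsup_{r\to\infty}\sigma(r)\in[0,\infty].$$

The function $\mu$ is positive and decreasing. Uniformly for bounded $\xi$, we have

$$\partial_\xi\ell=-2(\xi+a\eta)\,\mu(\sqrt Q),\qquad\sqrt Q=|\eta|+O(1).\tag{5}$$

If $a=0$, then $\partial_\xi\ell\to-2\lambda_0\xi$ at both ends of the $\eta$-axis, so $\omega=0$. If $a\ne0$, then $\partial_\xi\ell=-2a\operatorname{sgn}(\eta)\,\sigma(\sqrt Q)(1+o(1))$ as $|\eta|\to\infty$, and we claim that

$$\omega=4|a|\,\bar\sigma\,|\xi'-\xi|.\tag{6}$$

The upper bound is immediate. For the lower bound, choose $r_n\to\infty$ with $\sigma(r_n)\to\bar\sigma$. Since $\mu$ decreases, $\sigma\ge(1-o(1))\sigma(r_n)$ on $[r_n-2C,r_n]$ for any fixed $C$. Taking $\eta=\pm(r_n-C)$ with $C$ large proves (6).

Thus an elliptical $\omega$ is either zero, or unbounded as $x_v'$ approaches either endpoint. It cannot equal an Archimedean one.

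*Step 2: $F=\varphi(Q)-\tilde\varphi(\tilde Q)$ is constant on the slice.*

Suppose first that the type is Archimedean, or that it is elliptical with $\omega=0$. In the latter case $a=0$ or $\bar\sigma=0$, and $\bar\sigma=0$ forces $\lambda_0=0$. In each of these situations, $\lambda_0\Delta_{vc}Q=0$ and $\Delta_v\varphi(Q)\to0$ as $\eta\to+\infty$. The same holds for $\tilde g$, and $\tilde\eta\to+\infty$ at the same endpoint of $x_c$. Therefore $\Delta_vF$ does not depend on $x_c$ and tends to zero, so $\Delta_vF=0$. By symmetry $\Delta_cF=0$.

Now suppose that the type is elliptical and $\omega\neq0$. We first show that $\tilde\xi$ is an affine function of $\xi$. If $\omega$ is finite, this follows from (6).

Otherwise $\bar\sigma=\infty$ for both densities. Fix $\xi_0<\xi_1<\xi_2$ and a reference value $\eta_0$. For $i=1,2$, let $I_i(\eta)$ be the mixed difference of $\ell$ from $\xi_{i-1}$ to $\xi_i$ and from $\eta_0$ to $\eta$. We claim that the largest limit of $I_1/I_2$, along sequences with $I_2\to+\infty$, is

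$$(\xi_1-\xi_0)/(\xi_2-\xi_1).\tag{7}$$

By (5), such a sequence has $a\eta\to-\infty$. Then $Q$ decreases in $\xi$ on $[\xi_0,\xi_2]$, so $\partial_\xi\ell$ is $1+o(1)$ times a positive increasing function of $\xi$. The contribution of $\eta_0$ is a constant. This shows that (7) is an upper bound.

To attain it, take $r_n\to\infty$ with $\sigma(r_n)\to\infty$. For large $n$, on $[r_n/2,r_n]$ we have $\sigma\ge\sigma(r_n)/2$ and $1/r_n\le\mu\le\mu(1)$. The monotone function $\log\mu$ therefore varies by $O(\log r_n)$ on this interval, and so by $o(1)$ on some subinterval of length $\sqrt{r_n}$. Put $|\eta|$ at the midpoint of that subinterval, with $a\eta<0$. Then $\partial_\xi\ell$ tends to infinity and is constant on $[\xi_0,\xi_2]$ up to a factor $1+o(1)$. This proves the claim.

The interaction thus determines the ratios (7), so $\tilde\xi$ is affine in $\xi$. By symmetry, $\tilde\eta$ is affine in $\eta$.

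Both $Q$ and $\tilde Q$ are now strictly convex quadratics in $(\xi,\eta)$, and $\partial_{\xi\eta}F$ is constant. Consequently $\partial_{\xi\xi}F$ does not depend on $\eta$. For fixed $\xi$ and large $\eta$, every second derivative of $\varphi(Q)$ is $O(|\varphi'(Q)|+\eta^2\varphi''(Q))$. Its average over $\eta\in[r,2r]$ tends to zero, because $\partial_\eta Q$ grows linearly in $\eta$, and so

$$\frac1r\int_r^{2r}\eta^2\varphi''(Q)\,d\eta\le C\int_r^{2r}\varphi''(Q)\,\partial_\eta Q\,d\eta\le C\,|\varphi'(Q(\xi,r))|\to0.$$

The same applies to $\tilde\varphi(\tilde Q)$. Hence $\partial_{\xi\xi}F=\partial_{\xi\eta}F=0$, and by symmetry $\partial_{\eta\eta}F=0$. So $F$ is affine.

Finally, $\Phi=\varphi(Q)$ is even about the origin, and $\Phi-F$ is even about the minimizer $o$ of $\tilde Q$. Composing the two reflections gives $\nabla\Phi(u+2o)=\nabla\Phi(u)+2\nabla F$ for all $u\in\mathbb R^2$. By (3), $|\nabla\Phi(u)|/|u|\to0$ as $|u|\to\infty$. Iterating the identity therefore forces $\nabla F=0$.

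*Step 3: the coordinates agree.* By Step 2, $\tilde t=\Theta(t)$ for an increasing function $\Theta$. Both $t$ and $\tilde t$ have infimum zero, so $\Theta(0)=0$. Also, $\Theta$ is differentiable at zero, with $\Theta'(0)=\varphi'(s)/\tilde\varphi'(\tilde s)>0$.

In the Archimedean case, sending one coordinate to zero gives $\tilde\xi=\Theta(\xi)$ and $\tilde\eta=\Theta(\eta)$. Thus $\Theta$ is additive, and hence linear.

In the elliptical case, $t$ and $\tilde t$ vanish at the same point. So $\tilde\xi^2=\Theta(\xi^2)$ and $\tilde\eta^2=\Theta(\eta^2)$, and the signs agree. Take $\eta=\pm\xi$, with the sign chosen so that $\rho=2\pm2a\ge2$. This gives $\Theta(\rho t)=\tilde\rho\,\Theta(t)$, where $\tilde\rho=2\pm2\tilde a$. Differentiating at zero shows that $\tilde\rho=\rho$. Then $\Theta(t)=\rho^n\Theta(t/\rho^n)\to\Theta'(0)t$, so $\Theta$ is again linear.

The slope of $\Theta$ is fixed by the relation between $\tilde z_v$ and $z_v$, so it does not depend on $y$. Rescale $\tilde z$ to make it one. Then

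$$\varphi'(t+s)=\tilde\varphi'(t+\tilde s)\qquad\text{for all }t>0.$$

Since $\tilde\varphi'$ is injective, comparing two values of $y$ at the same value of $t+s$ shows that $\tilde s-s$ is constant. Both $s$ and $\tilde s$ have infimum zero over $y$, so $\tilde s=s$.

We conclude that $\tilde Q=Q$ and $\tilde\varphi'=\varphi'$. Varying one coordinate while the others tend to the infimum of $Q$ gives $\tilde z_j=z_j$ for every $j$. Thus $\tilde g$ is the shift of $g$ by $b=\tilde\lambda_0-\lambda_0$. Equality of the interactions gives $b\,\Delta_{vc}Q=0$. ∎

If $g$ and $\tilde g$ have the same conditional for $x_c$, then $e^{-bQ}$ cannot depend on $x_c$, so $b=0$. Hence a conditional with several parents determines its local density $g_c$, including the copula and the marginals.

### 4.3 EXCHANGING PARENT AND CHILD

The network arguments use Theorem 4.2 through the following consequence.

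**Corollary 4.3.:** *Let $f$ be a conditional density of $x_c$ that is $c$-admissible with scope $S$, and let $v\in S\setminus\{c\}$. Let $h$ be $v$-admissible with $\Delta_{vc}\log h=\Delta_{vc}\log f$. Then $h$ has scope $S$, and $h/f$ is $v$-admissible with scope $S\setminus\{c\}$. If $|S|\ge3$ and $f=g/\bar g$, then $h/f\propto_vg'$ for a shift $g'$ of $\bar g$.*

**Proof:** The common interaction is nonzero, so $c$ lies in the scope of $h$. By Lemma 4.1, a third variable lies in either scope exactly when the interaction depends on it. Hence the scopes agree.

If $|S|=2$, then $h/f$ is a function of $x_v$ times a function that omits $x_v$, as required.

Otherwise, Theorem 4.2 gives $h\propto_ve^{-bQ}g$ with $b\,\Delta_{vc}Q=0$. Using (2),

$$h/f\ \propto_v\ e^{-bQ}\bar g\ \propto_v\ e^{-b\bar Q}\bar g.$$

Condition (4) holds with $m=|S|$, so by Jensen's inequality it holds with $m-1$. The last expression is therefore proportional to a shift of $\bar g$. This is a proper frailty density, and it is admissible also when $m-1=2$, by Lemma 4.1. ∎

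## 5 IDENTIFYING GENERAL NETWORKS

We now turn to entire networks, with no restriction on their degrees. Fix a node $v=c_0$, and list its children $c_1,\dots,c_n$ in topological order. Define

$$H_j=f_{c_0}f_{c_1}\cdots f_{c_j}.$$

Then $p\propto_vH_n$, and $x_{c_j}$ does not occur in $H_{j-1}$. The next two lemmas use only this last fact and the admissibility of $f_{c_0},\dots,f_{c_n}$.

### 5.1 NODES THAT LOOK LIKE SINKS

**Lemma 5.1.:** *$\Delta_{vw}\log H_n\ne0$ for every $w$ in the blanket of $v$.*

**Proof:** Let $j$ be the largest index with $w\in\mathbf{Fa}_{c_j}$. If $j=0$ or $w=c_j$, then $f_{c_j}$ is the only factor that contains $x_w$, and its interaction is nonzero. Otherwise $v$ and $w$ are both parents of $c_j$. Earlier factors omit $x_{c_j}$ and later ones omit $x_w$. So $\Delta_{vwc_j}\log H_n=\Delta_{vwc_j}\log g_{c_j}$, which is nonzero by Lemma 4.1. ∎

We also need a name for the coincidence that can hide a direction.

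**Definition 5.2.:** A covered edge $u\to c$ is *matched* if $\Delta_{uw}\log f_u=\Delta_{uw}\log g'$ for some parent $w$ of $u$ and some shift $g'$ of the margin $\int g_c\,dx_c$.

Thus $c$ fixes a one-parameter set of functions, and the interaction at $u$ has to fall in that set. If $u$ has several parents, Theorem 4.2 shows that $g_u$ must itself be a shift of the margin of $g_c$.

**Lemma 5.3.:** *Suppose that $H_n$ is $v$-admissible. Then every $H_j$ is $v$-admissible with scope $\mathbf{Fa}_{c_j}$, and*

$$\mathbf{Pa}_{c_j}=\mathbf{Fa}_{c_{j-1}}\qquad(1\le j\le n).\tag{8}$$

*If $n\geq1$ and $c_n$ has several parents, then $c_{n-1}\to c_n$ is matched.*

**Proof:** We use downward induction on $j$. Suppose that $H_j$ is $v$-admissible, with $j\geq1$. Since $H_{j-1}$ omits $x_{c_j}$, we have $\Delta_{vc_j}\log H_j=\Delta_{vc_j}\log f_{c_j}$. By Corollary 4.3, $H_j$ has scope $\mathbf{Fa}_{c_j}$, and $H_{j-1}=H_j/f_{c_j}$ is $v$-admissible with scope $\mathbf{Pa}_{c_j}$. Since scopes are unique and $H_0=f_v$, we obtain (8).

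For the last claim, Corollary 4.3 gives $H_{n-1}\propto_vg'$ for a shift $g'$ of the margin of $g_{c_n}$. If $n=1$, take for $w$ any parent of $v$. If $n\ge2$, take $w=v$, since the interaction of $v$ and $c_{n-1}$ in $H_{n-1}$ equals their interaction in $f_{c_{n-1}}$. ∎

### 5.2 ELIMINATION AND EQUIVALENCE

Call a covered edge $v\to c$ *reversible* if $f_vf_c$ is $v$-admissible. To reverse it, replace the two conditionals by

$$f_c^*=\int f_vf_c\,dx_v,\qquad f_v^*=f_vf_c/f_c^*.$$

This preserves $p$. By Corollary 4.3, $f_v^*$ is $v$-admissible with scope $\mathbf{Fa}_c$. By the same corollary with the roles of $v$ and $c$ exchanged, $f_c^*\propto_cf_c/f_v^*$ is $c$-admissible with scope $\mathbf{Fa}_c\setminus\{v\}$. The new network is therefore admissible.

**Theorem 5.4.:** *Let $p$ be the density of an admissible network on $\mathcal G$.*

*(a) An admissible network has density $p$ if and only if it is obtained from the given one by successively reversing reversible edges. In particular, its graph is Markov equivalent to $\mathcal G$.*

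*(b) If the given network has no matched edge, then all these networks have the same parents and the same conditional at every node outside the root forest.*

*(c) Start with the set $R$ of all nodes. Repeatedly choose any $v\in R$ for which the marginal $p_R$ is $v$-admissible, make the other members of the scope its parents, and delete $v$ from $R$. This procedure never stalls, and it returns one of the networks in (a).*

**Proof:** We first show that if $p$ is $v$-admissible, then reversible reversals make $v$ a sink. Reverse $v\to c_1,\dots,v\to c_n$ in this order. After $j-1$ reversals, the conditional of $v$ is $\propto_vH_{j-1}$ and has scope $\mathbf{Fa}_{c_{j-1}}$. By Lemma 5.3, the edge $v\to c_j$ is then covered and reversible.

(a) We have seen that reversals preserve the density and admissibility. Conversely, take a second admissible network with density $p$, and let $v$ be one of its sinks. Then $p$ is $v$-admissible, so we can make $v$ a sink of the first network as well. In both networks its conditional is now that of $x_v$ given all the other variables, so its parents also agree. Delete $v$ from both and use induction. The presence of a sink does not affect which of the remaining edges are reversible.

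(b) By Corollary 4.3, a reversible edge whose head has several parents is matched. Hence the only available reversals are those of an edge from a root to a child with no other parent. Such a reversal takes place inside the root forest and preserves its node set. It also preserves the collection of sets $\mathbf{Fa}_i$ of size at least two, together with their interactions. So it creates no matched edge, and the argument repeats.

(c) If $p_R$ is the density of an admissible network, any sink is a valid choice. By the first paragraph, any valid choice $v$ can be made a sink, so $p_{R\setminus\{v\}}$ is again the density of an admissible network. The conditionals found along the way are admissible and multiply to $p$. ∎

Part (b) is sharp, since each tree of the root forest can be rooted at any of its nodes. The following examples illustrate the reach of the theorem.

**Example 5.5.:** Let $X_2$ depend on $X_1$ through a Frank copula, and let $X_3$ depend on both through a Clayton copula. The graph is complete, so all six orderings are Markov equivalent. The Frank interaction is bounded, while that of any shift of a Clayton density is not. There is therefore no matched edge, and $X_3$ is identified as the sink.

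**Example 5.6.:** Take the chain $X_1\to X_2\to X_3$ with copula densities $1+\frac12\cos(\pi x_1)\cos(\pi x_2)$ and $1+\frac12\cos(2\pi x_2)\cos(2\pi x_3)$. Its endpoints are independent. Faithfulness fails, and the PC algorithm returns a collider. Theorem 5.4 identifies the equivalence class of the chain.

**Example 5.7.:** Suppose that Gaussian copulas were allowed at nodes with several parents. A Gaussian chain $X_1\to X_2\to X_3$ could then also be written as a complete graph with sink $X_2$. The two graphs are not Markov equivalent, and $X_2$ would pass the test in (c). So the exclusion of the Gaussian is necessary.

## 6 FINITE SAMPLE BOUNDS

We now run the elimination on data. Since only ranks will be used, and admissibility is preserved by the probability integral transform, we assume that $p$ has uniform marginals.

Fix an integer $D$ and a set $\mathcal K$ of positive, continuous, admissible conditionals with at most $D$ parents, closed under reordering of the parents. We assume that $\mathcal K$ is compact under locally uniform convergence on the open cube. We consider all networks, of any size, whose blankets have at most $D$ nodes and whose conditionals lie in $\mathcal K$. Compactness plays the role of a minimum edge strength. It restricts individual conditionals only, and it allows unbounded densities.

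**Example 6.1.:** Choose finitely many of the Clayton, Gumbel, Frank, Joe, Ali-Mikhail-Haq and Student t families, with compact parameter sets on which they are proper frailty densities. On any DAG with blankets of size at most $D$, draw $Y_i$ from a chosen copula given its uniformly distributed parents. Let $X_i$ be the probability integral transform of $Y_i$.

The conditional density of $Y_i$ is locally bounded, uniformly in the parents. For Archimedean families this holds because $\psi^{-1}(Y_i)$ has a decreasing conditional density. For the t family it holds because the conditional scale is bounded below. Hence the density of $Y_i$, and with it $f_i$, depends continuously on the parameter and on the law of the parents. Laws with uniform marginals form a weakly compact set. So all the $f_i$ lie in one compact set $\mathcal K$, whatever the depth of the graph.

To orient edges beyond the equivalence class, we also fix a compact set $\mathcal M\subset\mathcal K\times\mathcal K$, possibly empty. It consists of pairs $(f_u,f_c)$ that describe a covered, unmatched edge $u\to c$ with $\mathbf{Pa}_u\neq\emptyset$. A network is *$\mathcal M$-mixed* if every covered edge whose tail has a parent is described by a pair in $\mathcal M$.

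### 6.1 PRECOMPUTING THE TEMPLATES

Let $\Omega_k$ be the $L^1$ closure of the set of all $k$-variable marginals of the networks under consideration.

**Lemma 6.2.:** *$\Omega_k$ is compact, and its members are positive almost everywhere.*

**Proof:** Let $|S|=k$, and let $S^+$ consist of $S$ and the blankets of its members. Write $p=\Psi_1\Psi_2$, where $\Psi_1$ collects the factors that involve $x_S$. There are at most $k(D+1)$ of them, and they involve only $x_{S^+}$.

Let $E$ be the event that all variables in $S^+$ lie in $[\delta,1-\delta]$. It has probability at least $1-2\delta k(D+1)$. On $E$, the function $\log\Psi_1$ has a bound and a modulus of continuity that depend only on $\delta,k,D$ and $\mathcal K$.

Let $p_S^\delta$ be the $S$-marginal of $p\mathbf 1_E$. Since $\Psi_2$ omits $x_S$, the function $\log p_S^\delta$ inherits this modulus, and has bounded oscillation, on $[\delta,1-\delta]^k$. For small $\delta$ the mass of $p_S^\delta$ is between $1/2$ and $1$. These functions are thus equicontinuous and uniformly bounded above and below on that cube.

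We have $p_S\ge p_S^\delta$ and $\|p_S-p_S^\delta\|_1\le2\delta k(D+1)$. The Arzelà-Ascoli theorem now shows that the marginals form a totally bounded set. The lower bounds pass to limits. ∎

We define compact sets of *templates* $\mathcal T_r\subset\Omega_{r+1}$ for $r=D,\dots,0$. In each template, one variable is marked as the child. The set $\mathcal T_r$ contains two kinds of densities:

1. those whose conditional for the child lies in $\mathcal K$;
2. for $r<D$, the margins $\int q\,dx_c$, with child $v$, of densities $q$ that belong to $\mathcal T_{r+1}$ both with child $v$ and with child $c\ne v$.

The first kind forms a closed set, and the second is a continuous image of a compact set. Every template has an admissible conditional whose scope contains all its variables. For the second kind, this follows by applying Corollary 4.3 to the two conditionals of $q$.

For a given joint density, let $d(v,B)$ be the $L^1$ distance from its marginal on $\{v\}\cup B$, with child $v$, to $\mathcal T_{|B|}$. Blankets will be found using the affinity

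$$J_v(W)=\int\sqrt{p(x_v,x_W)\,p(x_W)}\,dx_v\,dx_W=\mathbb E\int\sqrt{p(x_v\mid X_W)}\,dx_v.$$

By Jensen's inequality, $J_v(W)\ge J_v(W')$ for $W\subset W'$. Equality holds exactly when the two conditionals of $x_v$ agree. By the Cauchy-Schwarz inequality, an $L^1$ error of $\epsilon$ changes $J_v$ by at most $2\sqrt\epsilon$.

### 6.2 CHOOSING THE THRESHOLDS

A *configuration* consists of a DAG on at most $2D+1$ nodes, a node $v$ whose blanket $B$ has at most $D$ members, and a density $q$ in the corresponding $\Omega_k$. We require that $q\propto_vH_n$, where the factors of $H_n$ are the conditionals of $q$. The *defect* of the configuration is $\max_{0\le j\le n}d(c_j,\mathbf{Pa}_{c_j})$.

**Lemma 6.3.:** *There is $\gamma>0$ such that every configuration with defect at most $\gamma$ satisfies the following.*

*(i) $J_v(W)\ge J_v(B)+\gamma$ whenever $W$ does not contain $B$.*

*(ii) If $d(v,B)\le2\gamma$, then (8) holds. If in addition $n\ge1$, then $(f_{c_{n-1}},f_{c_n})\notin\mathcal M$.*

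**Proof:** Otherwise, take counterexamples with $\gamma\to0$. Pass to a subsequence on which the graph, the node, the failing assertion and the set $W$ are fixed. By Lemma 6.2, we may also assume that the densities and all their marginals converge, in $L^1$ and almost everywhere, to positive limits. The limit is a configuration with defect zero, so $f_{c_0},\dots,f_{c_n}$ are admissible.

If (i) fails, then $J_v(W)\le J_v(B)$ in the limit. Since $q\propto_vH_n$, conditioning on $B$ is the same as conditioning on all the other variables. By the equality case of Jensen's inequality, this conditional depends only on $x_W$. This contradicts Lemma 5.1.

If (ii) fails, then $d(v,B)=0$ in the limit, so $H_n$ is $v$-admissible. Lemma 5.3 gives (8). The pairs must therefore lie in $\mathcal M$, and by compactness so does their limit. But Lemma 5.3 says that the limit pair is matched. ∎

A node accepted from data may be only close to a template. Removing it perturbs the conditionals of its children, and such errors could grow over $N$ removals. To prevent this, we tie the allowed error to the number of parents.

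Set $\tau_0=\gamma$. Given $\tau_r$, choose $0<\tau_{r+1}\le\tau_r$ so that, for every density in $\Omega_{r+2}$ on variables $\{v,c\}\cup P$,

$$\max\{d(v,P\cup\{c\}),\ d(c,P\cup\{v\})\}\le2\tau_{r+1}\quad\Longrightarrow\quad\max\{d(v,P),\ d(c,P)\}\le\tau_r.\tag{9}$$

Such a choice exists. Otherwise, a limit of counterexamples would lie in $\mathcal T_{r+1}$ with both choices of child, while one of its two margins would lie outside $\mathcal T_r$.

### 6.3 LEARNING THE NETWORK

The *signature* of a set of variables is the histogram of their normalized ranks, on a grid with $K$ equal intervals per axis. Let $\hat J$ be the affinity computed from signatures. Let $\hat d$ be the distance from a signature to a finite precomputed table of histograms that approximates the templates. PEEL proceeds as follows.

1. For each $v$, compute $\hat J_v(W)$ for all sets $W$ of at most $D$ other nodes. Let $B_v$ be a smallest set whose value is within $\gamma/2$ of the minimum.
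2. Choose any remaining $v$ with $\hat d(v,B_v)\le\frac32\tau_{|B_v|}$. Output $B_v$ as its parents and remove it.
3. For each $u\in B_v$, recompute $B_u$ as in step 1, searching only the subsets of $B_u\setminus\{v\}$. Return to step 2 until no node remains.

**Theorem 6.4.:** *There are a resolution $K$, a finite table and a constant $M_0$, depending only on $D$, $\mathcal K$ and $\mathcal M$, with the following property. Take any network under consideration, on $N\ge2$ nodes, and any $\alpha\in(0,1)$. Given*

$$M\ge M_0\log(N/\alpha)$$

*independent samples, with probability at least $1-\alpha$, PEEL returns a DAG that is Markov equivalent to $\mathcal G$. If the network is $\mathcal M$-mixed, then on the same event every node outside the root forest receives its true parents. After the ranks are computed, step 1 takes $O(N^{D+1}M)$ operations, and all the remaining steps together take $O(NM)$.*

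**Proof:** *Estimation.* Averaging over grid cells is an $L^1$ contraction that converges to the identity as $K\to\infty$. By Lemma 6.2, the convergence is uniform on $\Omega_1,\dots,\Omega_{D+1}$. Compactness also provides finite tables of any desired accuracy.

By the Dvoretzky-Kiefer-Wolfowitz inequality, all normalized ranks are within $\zeta$ of the true quantiles, except with probability $2Ne^{-2M\zeta^2}$. On that event, using ranks changes the grid interval of any one variable for at most a fraction $4K\zeta$ of the samples. Hoeffding's inequality controls the $O(N^{D+1})$ cell frequencies of the true quantiles.

Choose $K$ and the table first, then $\zeta$, and then $M_0$. With probability at least $1-\alpha$, simultaneously for all sets of at most $D+1$ variables,

$$|\hat J-J|<\gamma/4,\qquad|\hat d-d|\le\tau_D/2.$$

The rest of the argument is deterministic.

*The invariant.* Let $R$ be the set of remaining nodes, and let $\mathcal G[R]$ be the induced subgraph. We show that $p_R$ factorizes over $\mathcal G[R]$, and that

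$$d(i,\mathbf{Pa}_i\cap R)\le\tau_{|\mathbf{Pa}_i\cap R|}\qquad\text{for all }i\in R.\tag{10}$$

Initially all these distances are zero. Assume that the invariant holds, and take parents and blankets in $\mathcal G[R]$.

*Blankets are correct.* A node $v$, its blanket $B$ and a candidate set $W$ together form a configuration with defect at most $\gamma$. If $W\supseteq B$, then $J_v(W)=J_v(B)$. Otherwise Lemma 6.3(i) applies. Hence the sets within $\gamma/2$ of the estimated minimum are exactly the candidates that contain $B$, and the smallest of them is $B$. Deleting a node can only shrink blankets, and it changes only those of the nodes in its own blanket. So the search in step 3 is sufficient.

*Removal preserves the invariant.* By (10), every sink passes the test in step 2, so the procedure does not stall. Let $v$ be any node that passes. Then $d(v,B_v)\le2\tau_{|B_v|}$, and Lemma 6.3(ii) gives (8). In particular, $B_v=\mathbf{Fa}_{c_n}\setminus\{v\}$.

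By (8), the edges $v\to c_1,\dots,v\to c_n$ can be reversed in turn, and each is covered when it is reversed. So $\mathcal G[R]$ is Markov equivalent to $\mathcal G[R\setminus\{v\}]$ with $v$ added as a sink with parents $B_v$. Hence $p_{R\setminus\{v\}}$ factorizes as required.

Now apply (9) to the marginals on $\mathbf{Fa}_{c_n},\dots,\mathbf{Fa}_{c_1}$, in that order. At stage $j$ we take $c=c_j$ and $P=\mathbf{Pa}_{c_j}\setminus\{v\}$. The hypothesis for $c_j$ is (10). The hypothesis for $v$ is the accepted test when $j=n$, and by (8) it is the conclusion of the previous stage otherwise. We obtain $d(c_j,P)\le\tau_{|P|}$. No other node loses a parent, so (10) is preserved.

*The output.* Adding a sink with the same parents to two Markov equivalent DAGs preserves their equivalence. By induction over the removals, the output is Markov equivalent to $\mathcal G$.

Suppose that the network is $\mathcal M$-mixed. We claim that every current node either has all its original parents, or is a current root that belongs to the root forest. While this holds, every covered edge whose tail has a parent still carries a pair in $\mathcal M$. By Lemma 6.3(ii), an accepted node is then either a sink, or a root with a single child that has no other parent. Removing it preserves the claim. Nodes outside the root forest are therefore removed only as sinks, with their true parents.

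Finally, step 1 examines $O(N^{D+1})$ signatures. Each removal examines a bounded number of further signatures, and each signature costs $O(M)$. ∎

## 7 SUMMARY

We showed that mixed copula networks can be identified and learned without faithfulness, and without knowledge of their families or marginals.

Our contribution has three parts. First, we proved that one pairwise interaction determines a non-Gaussian Archimedean or elliptical frailty density up to a shift. Second, we used this to characterize all the admissible networks that share a density, and to show that greedy elimination is exact. Third, we showed that signatures of a fixed resolution give exact recovery in polynomial time from logarithmically many samples. Once the blankets are known, the remaining work is linear in the number of variables.

The results have limits. The constants and the table in Theorem 6.4 come from compactness and are not explicit. The blanket search has an exponent that grows with $D$, and we report no experiments. At nodes with several parents, we do not cover rotated Archimedean copulas, the Farlie-Gumbel-Morgenstern family, or generators that are valid only in low dimension. Explicit constants for the standard parametric families would be a natural next step.

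## References

B. C. Arnold and S. J. Press. Compatible conditional distributions. *Journal of the American Statistical Association*, 84, 1989.

A. Bauer and C. Czado. Pair-copula Bayesian networks. *Journal of Computational and Graphical Statistics*, 25, 2016.

A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927, 2024.

G. Bresler, E. Mossel, and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM Journal on Computing*, 42, 2013.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence (UAI)*, 1995.

D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5, 2004.

G. Elidan. Copula Bayesian networks. In *Advances in Neural Information Processing Systems*, 2010.

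G. Elidan. Lightning-speed structure learning of nonlinear continuous networks. In *AISTATS*, 2012.

M. Gao and B. Aragam. Efficient Bayesian network structure learning via local Markov boundary search. In *Advances in Neural Information Processing Systems*, 2021.

A. Ghoshal and J. Honorio. Learning identifiable Gaussian Bayesian networks in polynomial time and sample complexity. In *Advances in Neural Information Processing Systems*, 2017.

N. Harris and M. Drton. PC algorithm for nonparanormal graphical models. *Journal of Machine Learning Research*, 14, 2013.

P. W. Holland and Y. J. Wang. Dependence function for continuous bivariate densities. *Communications in Statistics: Theory and Methods*, 16, 1987.

Y. Kano. Consistency property of elliptic probability density functions. *Journal of Multivariate Analysis*, 51, 1994.

C. H. Kimberling. A probabilistic interpretation of complete monotonicity. *Aequationes Mathematicae*, 10, 1974.

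A. W. Marshall and I. Olkin. Families of multivariate distributions. *Journal of the American Statistical Association*, 83, 1988.

E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2021.

J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15, 2014.

P. Rolland, V. Cevher, M. Kleindessner, C. Russell, D. Janzing, B. Schölkopf, and F. Locatello. Score matching enables causal discovery of nonlinear additive noise models. In *International Conference on Machine Learning (ICML)*, 2022.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.

Y. Tenzer and G. Elidan. Speedy model selection (SMS) for copula models. In *Uncertainty in Artificial Intelligence (UAI)*, 2013.

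Y. Tenzer and G. Elidan. HELM: Highly efficient learning of mixed copula networks. In *Uncertainty in Artificial Intelligence (UAI)*, 2014.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 2013.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence (UAI)*, 1990.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. In *Uncertainty in Artificial Intelligence (UAI)*, 2009.
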